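# A short proof of the convergence rates of Nesterov's scheme under growth and flatness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apidopoulos, Aujol, Dossal and Rondepierre obtained convergence rates for Nesterov's inertial scheme under a flatness condition and a growth condition. We give a short, self-contained proof of both of their main theorems. All the rates follow from one scalar recursion of first order. Under a growth condition, the recursion can be solved directly. Without one, averaging the mechanical energy over past iterations gives a Lyapunov sequence made of two nonnegative terms. The proof needs no bootstrap, and it bounds function values and velocities together.

**Keywords:** convex optimization, Nesterov acceleration, flatness condition, growth condition, Lyapunov analysis, rate of convergence

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^N}F(x).\tag{1.1}$$
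Throughout, $F$ is convex, $\nabla F$ is $L$-Lipschitz, the set $X^*$ of minimizers is nonempty, and $F^*=\min F$. Given $0<\gamma\le 1/L$, $b>0$ and $x_0=x_1\in\mathbb R^N$, Nesterov's scheme is
$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\gamma\nabla F(y_n),\qquad \alpha_n=\frac n{n+b}.\tag{1.2}$$

For $b\ge3$, the error $F(x_n)-F^*$ is $O(n^{-2})$ [21, 22]. For $b>3$, the iterates converge [16] and the error is $o(n^{-2})$ [8]. For $b<3$, it is $O(n^{-2b/3})$ [3, 7], and this rate extends to every $b$ when $F$ has a strong minimizer [5]. Much of this theory was guided by the equation
$$\ddot x+\frac bt\dot x+\nabla F(x)=0,\tag{1.3}$$
studied in [22, 6].

Aujol, Dossal and Rondepierre [10] showed how the rates for (1.3) depend on the flatness and growth of $F$. With Apidopoulos, they then treated the scheme (1.2) in [4]. Our purpose is to prove the two main theorems of [4] more simply. We use none of its lemmas. References to its contents follow the preprint of December 2018.

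Section 2 recalls the geometric conditions. Section 3 states the theorems and compares the proofs, and Section 4 contains the analysis. The supporting lemmas are proved in Appendices A and B.

## 2 Flatness and growth around the minimizers

**Definition 2.1.** Let $\beta\ge1$ and $p\ge2$.

1. The flatness condition $H(\beta)$ holds if every $z\in X^*$ has a radius $\eta_z\in(0,\infty]$ such that
$$\beta\,(F(x)-F^*)\le\langle\nabla F(x),x-z\rangle\tag{2.1}$$
on the open ball $B(z,\eta_z)$. It is *global* if all the radii can be taken infinite.
2. The growth condition $\mathcal L(p)$ holds if every $z\in X^*$ has a neighborhood on which $K\|x-z\|^p\le F(x)-F^*$, for some $K>0$.

By convexity, $H(1)$ always holds globally.

*Remark 1 (local and global flatness).* In [4], $H(\beta)$ is defined on balls, but the proofs use the global form: Lemma B.1 there applies (2.1) at an arbitrary point. The results of [4] are also recorded under the global form in [9, Table 1].

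We prove every assertion under the global form. We also prove every assertion under the local form when the iterates are bounded, which includes all statements with a unique minimizer. One situation is covered neither here nor by the argument of [4]: flatness known only locally, together with unbounded iterates. It requires $\beta>1$, $b<3$ and $X^*$ unbounded, and we make no claim about it.

## 3 Main results and contributions

### 3.1 Statements

Put
$$\rho=\frac{2b\beta}{\beta+2}.$$
Then $\rho<2b$, and $\rho-2$ has the sign of $b-1-2/\beta$. For $\beta>2$, we have $\rho\ge b+1$ exactly when $b\ge\frac{\beta+2}{\beta-2}$.

**Theorem 3.1.** *Let $F$ satisfy $H(\beta)$ with $\beta\ge1$. Suppose that $H(\beta)$ is global or that $(x_n)$ is bounded. The latter is automatic if $X^*$ is bounded or $b\ge3$.*

1. *For $b<1+2/\beta$,*
$$F(x_n)-F^*=O(n^{-\rho}),\qquad \|x_n-x_{n-1}\|=O(n^{-\rho/2}).\tag{3.1}$$

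2. *(i) For $b\ge1+2/\beta$, the iterates are bounded and*
$$F(x_n)-F^*=O(n^{-2}),\qquad \|x_n-x_{n-1}\|=O(n^{-1}).\tag{3.2}$$
*(ii) For $b>1+2/\beta$, the iterates converge to a minimizer, (3.2) holds with $o$ in place of $O$, and*
$$\sum_n n\,(F(x_n)-F^*)<\infty,\qquad \sum_n n\|x_n-x_{n-1}\|^2<\infty.\tag{3.3}$$
*(iii) For $b\ge1+2/\beta$, the rates (3.1) hold if $F$ also satisfies $\mathcal L(2)$ and has a unique minimizer.*

**Theorem 3.2.** *Let $F$ have a unique minimizer and satisfy $H(\beta)$ and $\mathcal L(p)$, where $p\ge\beta>2$. For every $b\ge\frac{\beta+2}{\beta-2}$,*
$$F(x_n)-F^*=O\big(n^{-\frac{2p}{p-2}}\big),\qquad \|x_n-x_{n-1}\|=O\big(n^{-\frac p{p-2}}\big).$$

These are Theorems 3.1 and 3.2 and Corollary 3.1 of [4], with two small gains. In points 1 and 2(i), the velocity and boundedness assertions no longer require $\beta\le2$. Theorem 3.2 now includes a velocity bound.

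### 3.2 Comments and relation with earlier work

**Existing proofs.** The proof in [4] discretizes the energy
$$t^2(F(x)-F^*)+\tfrac12\|\lambda(x-x^*)+t\dot x\|^2+\tfrac\xi2\|x-x^*\|^2\tag{3.4}$$
and makes three different choices of $(\lambda,\xi)$. Its basic recursion has a remainder proportional to $\|x_{n-1}-x^*\|^2$, which is treated differently in each regime. For Theorem 3.2, this leads to a preliminary rate that is then improved by a bootstrap. Without a growth condition, the velocities need separate arguments.

Later work with energies of this family gives non-asymptotic bounds under quadratic growth [11], or removes uniqueness of the minimizer for sufficiently large $b$ [9]. We know of no other proof covering the whole range of the two theorems.

**What is simplified.** We replace this analysis by the recursion
$$Z_{n+1}\le\alpha_n(Z_n+\kappa_nU_n),$$
where $U_n$ is the mechanical energy. It is a weighted sum of two standard inequalities and has no remainder in the distance to a minimizer. Theorem 3.2 and point 2(iii) each follow from it in a few lines. One averaging step gives the remaining rates. We have not met this recursion or this averaging step in the literature.

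**Borrowed ideas.** The gradient-step inequalities are those of [13, 16, 4]. Combining energy dissipation with a second-order inequality for the squared distance is classical [1, 15, 19]. The continuous analogue of $Z_n$ is obtained by expanding (3.4) and deleting the terms in $\|x-x^*\|^2$. A similar quantity is used for lower bounds in [20].

The passage from (3.3) to convergence of the iterates follows [2, 16], and the little-$o$ argument is the one in [4], after [8]. For local flatness we use the power distance to a family of balls [12], a variant of the squared distance to $X^*$ used in [9].

## 4 Asymptotic analysis

### 4.1 Outline of the proofs

This subsection explains the idea on (1.3) and is not used in the proofs. Set $w=2(F(x)-F^*)$, $U=w+\|\dot x\|^2$ and $h=\|x-x^*\|^2$. Then
$$\dot U=-\frac{2b}t\|\dot x\|^2,\qquad \ddot h+\frac bt\dot h\le2\|\dot x\|^2-\beta w.$$
Choose a target exponent $r\le\rho$, and put $\lambda=b-r/2$ and $\kappa=b+1-r$. The function $Z=tU+\lambda\dot h$ satisfies
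$$\dot Z+\frac btZ\le\kappa U.$$

A growth condition bounds $\dot h$ in terms of $U$, so this inequality closes on itself.

Without growth, and for $\kappa>0$, let $S\ge Z$ solve the corresponding equation $\dot S+\frac btS=\kappa U$. Then $P=tS/\kappa$ satisfies
$$\frac d{dt}(P+\lambda h)\le\frac{2-r}tP.$$
The quantity $P/t^2$ is essentially a weighted average of the past values of $U$. Since $U$ decreases, a bound on this average is also a bound on $U$.

### 4.2 The energies

Write
$$w_n=2\gamma(F(x_n)-F^*),\qquad \delta_n=\|x_n-x_{n-1}\|^2,\qquad U_n=w_n+\delta_n.$$
Every rate in Section 3 is a bound on $U_n$. The letter $C$ denotes positive constants independent of $n$.

**Lemma 4.1.** *For all $n\ge1$,*
$$U_{n+1}\le w_n+\alpha_n^2\delta_n,\tag{4.1}$$
*so $(U_n)$ is nonincreasing. If $z\in X^*$ and (2.1) holds at $x=y_n$, then $h_k=\|x_k-z\|^2$ satisfies*
$$\beta w_{n+1}+h_{n+1}-h_n\le\alpha_n(h_n-h_{n-1})+\alpha_n(1+\alpha_n)\delta_n.\tag{4.2}$$

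Call a nonnegative sequence $(h_n)$ *admissible* if it satisfies (4.2) for all large $n$. Under global flatness, Lemma 4.1 provides one. The next lemma is needed only for local flatness with several minimizers.

**Lemma 4.2.** *If $H(\beta)$ holds, $(x_n)$ is bounded and $U_n\to0$, then an admissible sequence exists.*

Given an admissible sequence and an exponent $r\in(0,\rho]$, define
$$\lambda=b-\frac r2>0,\qquad \kappa=b+1-r,\qquad \kappa_n=\kappa+\frac r2(1-\alpha_n),$$
$$Z_n=(n-1)U_n+rw_n+\lambda(h_n-h_{n-1}).$$

**Lemma 4.3 (the recursion).** *For all large $n$,*
$$Z_{n+1}\le\alpha_n(Z_n+\kappa_nU_n).\tag{4.3}$$

**Lemma 4.4 (the averaged energy).** *If also $r<b+1$, there is a sequence $(P_n)$ such that, for all large $n$, we have $n^2U_n\le CP_n$ and $E_n=P_n+\lambda h_n$ satisfies*
$$E_{n+1}\le E_n+\Big(\frac{2-r}n+\frac C{n^2}\Big)P_n.\tag{4.4}$$

### 4.3 Proofs

#### 4.3.1 Proof of Theorem 3.1

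**Points 1 and 2(i).** Suppose first that an admissible sequence is given, and take $r=\min(\rho,2)$. Since $r<2b$ and $r\le2$, we have $r<b+1$. The coefficient of $P_n$ in (4.4) is nonnegative, and $0\le P_n\le E_n$. Lemma B.2 therefore gives $E_n=O(n^{2-r})$, so
$$U_n=O(n^{-r}),\qquad h_n=O(n^{2-r}).\tag{4.5}$$
With $h_n=\|x_n-z\|^2$, this proves both points under global flatness.

The case $\beta=1$ now shows that $U_n\to0$ for every $F$ and $b$, and that $(x_n)$ is bounded if $b\ge3$. The iterates are also bounded if $X^*$ is bounded, because the convex function $F$ then has bounded sublevel sets and $w_n\le U_1$. Whenever the iterates are bounded, Lemma 4.2 applies, and (4.5) proves both points under local flatness.

**Point 2(ii).** Here $\rho>2$ and $b>1$, so we can choose $2<r<\min(\rho,b+1)$. For large $n$, (4.4) gives
$$\frac{r-2}{2n}P_n\le E_n-E_{n+1}.$$
Summing yields $\sum nU_n<\infty$, which is (3.3). By monotonicity,
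$$\frac{n^2}4U_n\le\sum_{n/2\le k\le n}kU_k\longrightarrow0.$$

Let $z$ be a cluster point of the bounded sequence $(x_n)$. It is a minimizer. Apply Lemma 4.1 with $\beta=1$ and $h_n=\|x_n-z\|^2$, and put $d_n=\max(h_n-h_{n-1},0)$. We obtain $(n+b)d_{n+1}\le nd_n+2n\delta_n$, that is,
$$(b-1)d_{n+1}\le nd_n-(n+1)d_{n+1}+2n\delta_n.$$
Thus $\sum d_n<\infty$, so $(h_n)$ converges. It tends to $0$ along a subsequence, and hence $x_n\to z$.

**The effect of growth.** Suppose that $F$ has a unique minimizer $x^*$ and satisfies $H(\beta)$ and $\mathcal L(p)$. The iterates are bounded and $U_n\to0$, so $x_n$ and $y_n$ tend to $x^*$. Consequently $h_n=\|x_n-x^*\|^2$ is admissible by Lemma 4.1, and $h_n=O(U_n^{2/p})$. Since
$$|h_n-h_{n-1}|=|2\langle x_n-x^*,x_n-x_{n-1}\rangle-\delta_n|\le2\sqrt{h_n\delta_n}+\delta_n,$$
we obtain
$$Z_n=nU_n+O(U_n^\theta),\qquad \theta=\frac12+\frac1p\le1.\tag{4.6}$$

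**Point 2(iii).** Take $r=\rho$. For $p=2$, (4.6) reads $Z_n=(n+O(1))U_n$. Thus $Z_n\ge0$ for large $n$, and (4.3) becomes
$$Z_{n+1}\le\alpha_n\Big(1+\frac\kappa n+O(n^{-2})\Big)Z_n=\Big(1+\frac{1-\rho}n+O(n^{-2})\Big)Z_n.$$
Lemma B.2 gives $Z_n=O(n^{1-\rho})$, so $U_n=O(n^{-\rho})$. ∎

#### 4.3.2 Proof of Theorem 3.2

The assumption on $b$ allows the choice $r=b+1$. Then $\kappa=0$ and $\kappa_n=O(1/n)$. Set
$$m=\frac{p+2}{p-2},\qquad Y_n=\max(Z_n,n^{-m}).$$
We have $1-\theta=\frac1{m+1}$, and $m\le b$ because $p\ge\beta$.

By (4.6), either $nU_n\le2Z_n$ or $nU_n\le CU_n^\theta$. In the second case, $U_n\le(C/n)^{m+1}$. In both cases, $nU_n=O(Y_n)$. Hence (4.3) gives
$$Z_{n+1}\le\alpha_n\big(1+O(n^{-2})\big)Y_n\le\Big(1-\frac mn+O(n^{-2})\Big)Y_n.$$
The same bound holds for $(n+1)^{-m}$, which is at most $(1+1/n)^{-m}Y_n$. It therefore holds for $Y_{n+1}$.

Lemma B.2 gives $Y_n=O(n^{-m})$. Thus $U_n=O(n^{-m-1})$, and $m+1=\frac{2p}{p-2}$. ∎

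The averaged energy has two further consequences, which are not needed for the theorems.

*Remark 2 (critical friction).* If $H(\beta)$ is global, the iterates also converge when $b=1+2/\beta$. Let $z,z'$ be cluster points and take $r=2$. In the proof of Lemma 4.4, choose $S_{n_0}$ large enough for both minimizers, so that the two energies share the same $P_n$.

Each energy is bounded and satisfies $E_{n+1}\le E_n+O(n^{-2})$, so it converges. Hence $\|x_n-z\|^2-\|x_n-z'\|^2$ converges. Both $\|z-z'\|^2$ and its negative are subsequential limits, so $z=z'$. Subtracting two energies is the idea of [17, 14], where the case $\beta=1$ was settled.

*Remark 3 (intermediate friction).* Let $F$ have a unique minimizer and satisfy $H(\beta)$ and $\mathcal L(\beta)$ with $\beta>2$. Then (3.1) also holds for $1+\frac2\beta<b<\frac{\beta+2}{\beta-2}$.

Indeed, $r=\rho$ lies in $(2,b+1)$, and $\sigma=3-r+2r/\beta$ exceeds $1$. Substitute $P_n=E_n-\lambda h_n$ in (4.4) and use $h_n=O((E_n/n^2)^{2/\beta})$. The sequence $u_n=1+n^{r-2}E_n$ then satisfies
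$$u_{n+1}\le\big(1+O(n^{-2})+O(n^{-\sigma})\big)u_n,$$
so it is bounded. For (1.3), this rate is due to Luo and Xiao [18].

## A Proofs of the lemmas of Section 4.2

**Proof of Lemma 4.1.** Inequality (4.1) is (B.1) with $y=y_n$ and $x=x_n$. Inequality (4.2) is (B.2) with $y=y_n$, combined with the identity
$$\|y_n-z\|^2+\alpha_n\|x_{n-1}-z\|^2=(1+\alpha_n)\|x_n-z\|^2+\alpha_n(1+\alpha_n)\delta_n.\tag{A.1}$$
∎

**Proof of Lemma 4.2.** Shrink the radii so that $\eta_z\le1$, and set
$$h(x)=\inf_{z\in X^*}\big(\|x-z\|^2+1-\eta_z^2\big)\ge0.$$
The set $\{h<1\}$ is the union of the balls $B(z,\eta_z)$, an open neighborhood of $X^*$. The sequence $(y_n)$ is bounded and all its cluster points lie in $X^*$, so $h(y_n)<1$ for large $n$.

For such $n$, the infimum defining $h(y_n)$ can be restricted to those $z$ with $y_n\in B(z,\eta_z)$. Applying (B.2) to each of them gives
$$\beta w_{n+1}+h(x_{n+1})\le h(y_n).$$
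Adding $(1+\alpha_n)(1-\eta_z^2)$ to both sides of (A.1) and taking the infimum over $z\in X^*$ gives
$$h(y_n)+\alpha_nh(x_{n-1})\le(1+\alpha_n)h(x_n)+\alpha_n(1+\alpha_n)\delta_n.$$
These two inequalities yield (4.2) for $h_n=h(x_n)$. ∎

**Proof of Lemma 4.3.** The condition $r\le\rho$ is equivalent to $r\le\lambda\beta$. Add $n$ times (4.1) to $\lambda$ times (4.2), and use $n=\alpha_n(n+b)$:
$$Z_{n+1}\le\alpha_n\Big[(n+b)w_n+\big(n\alpha_n+\lambda(1+\alpha_n)\big)\delta_n+\lambda(h_n-h_{n-1})\Big].$$
Since $n\alpha_n=n-b\alpha_n$, the coefficient of $\delta_n$ is
$$n+b-\frac r2(1+\alpha_n)=n-1+\kappa_n.$$
The bracket therefore equals $Z_n+\kappa w_n+\kappa_n\delta_n$, which is at most $Z_n+\kappa_nU_n$. ∎

**Proof of Lemma 4.4.** Here $0<\kappa\le\kappa_n\le b+1$. Fix $n_0\ge2$ such that (4.3) holds for $n\ge n_0$, and define
$$S_{n+1}=\alpha_nS_n+\kappa_{n+1}U_{n+1},\qquad P_n=\frac{(n-1)S_n}{\kappa_n}.$$
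With $c=\kappa/(b+1)$, choose $S_{n_0}$ so large that
$$S_n\ge Z_n+\kappa_nU_n\qquad\text{and}\qquad S_n\ge c\,nU_n$$
hold at $n=n_0$. Both inequalities persist by induction. For the first, (4.3) gives $Z_{n+1}\le\alpha_nS_n$. For the second, $U_n\ge U_{n+1}$ and $n\alpha_n\ge n-b$ give
$$S_{n+1}\ge\big(c(n-b)+\kappa\big)U_{n+1}=c(n+1)U_{n+1}.$$
In particular, $n^2U_n\le CP_n$.

By definition, $P_{n+1}=nU_{n+1}+n\alpha_nS_n/\kappa_{n+1}$. Also,
$$nU_{n+1}+\lambda(h_{n+1}-h_n)\le Z_{n+1}\le\alpha_nS_n.$$
Therefore
$$P_{n+1}+\lambda(h_{n+1}-h_n)\le\alpha_n\Big(1+\frac n{\kappa_{n+1}}\Big)S_n=\alpha_n\cdot\frac{n+\kappa_{n+1}}{n-1}\cdot\frac{\kappa_n}{\kappa_{n+1}}\cdot P_n.$$
Since $\kappa_n=\kappa+\frac{rb}{2(n+b)}$, the three factors before $P_n$ equal $1-\frac bn$, $1+\frac{\kappa+1}n$ and $1$, each up to $O(n^{-2})$. Their product is $1+\frac{2-r}n+O(n^{-2})$, which proves (4.4). ∎

## B General lemmas

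**Lemma B.1.** *Let $f=2\gamma(F-F^*)$ and $y^+=y-\gamma\nabla F(y)$. For all $x,y$,*
$$f(y^+)+\|y^+-x\|^2\le f(x)+\|y-x\|^2.\tag{B.1}$$
*If $z\in X^*$ and (2.1) holds at $y$, then*
$$\beta f(y^+)+\|y^+-z\|^2\le\|y-z\|^2.\tag{B.2}$$

*Proof.* Put $g=\gamma\nabla F(y)$. Since $\nabla F$ is $L$-Lipschitz and $\gamma L\le1$, we have $f(y^+)\le f(y)-\|g\|^2$. Convexity then gives
$$f(y^+)-f(x)\le2\langle g,y-x\rangle-\|g\|^2=\|y-x\|^2-\|y^+-x\|^2.$$
In the same way, (2.1) and $\beta\ge1$ give
$$\beta f(y^+)\le2\langle g,y-z\rangle-\|g\|^2=\|y-z\|^2-\|y^+-z\|^2.$$
∎

**Lemma B.2.** *Let $a\in\mathbb R$. If $u_n\ge0$ and $u_{n+1}\le(1+a/n+O(n^{-2}))u_n$ for all large $n$, then $u_n=O(n^a)$.*

*Proof.* The sequence $v_n=n^{-a}u_n$ satisfies $v_{n+1}\le(1+C/n^2)v_n$ for large $n$, and $\prod(1+C/n^2)$ converges. ∎
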